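# A Walk-Count Criterion for Hyperparameter Transfer in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning a small graph neural network (GNN) in place of a large one is most useful when the small model does not have to grow with the graph. We study when this holds for the residual parameterization of DeZoort and Hanin. We assume symmetric nonnegative message passing, smooth activations, Gaussian initialization, bounded inputs and no normalization layers. Training lasts a fixed number of steps and uses SGD, Adam or AdamW, the last two with a positive, scaled $\epsilon$.

For sum aggregation on any family of graphs, we prove that three properties are equivalent:

1. The number of walks of length $2k$ per node is uniformly $(o(k))^{2k}$.
2. Initial features are stable for every message passing scale $\gamma$.
3. For every $\gamma$, training converges to a width-depth limit uniformly over the family.

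The last property implies that near-optimal hyperparameters transfer from a proxy whose size does not depend on the graph. On sparse graphs with large hubs, no scalar normalization of the adjacency matrix gives both stable features and nonvanishing messages. Symmetric degree normalization is stable on all graphs, and it transfers uniformly when the degrees are uniformly integrable, but we show that it can fail to do so on stars. Metropolis weights transfer uniformly over all graphs.

## 1 Introduction

Hyperparameter transfer lets one tune a model of small width $D$ and depth $L$ and reuse the result at large scale [2, 3]. DeZoort and Hanin [1] recently proposed a parameterization for this purpose in GNNs, supported by experiments and by a one-step analysis of a linear model. They divide the message passing operator $P$ by a scalar $\gamma$, chosen near the factor by which $P$ changes the norm of the input features. Their update calculation then assumes that the normalized operator contributes only order-one factors.

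That assumption is where graphs differ from other data. A network of depth $L$ applies $P$ up to $L$ times, while $\gamma$ measures one application. Two questions follow.

1. *Stability:* On which graphs do features stay of order one at every depth?
2. *Transfer:* On which graphs does a proxy of fixed size predict the training of all larger models?

Both questions concern families of graphs, since the constants for a single graph may be arbitrarily large. We answer them for the nonlinear network with every layer trained, under the assumptions of Sec. 2.2. Our contributions are as follows.

- For sum aggregation, both questions have the same answer, a growth condition on the number of walks (Theorem 1).
- For weighted operators, we give a sufficient condition for transfer that allows unbounded degrees and unbounded operator norms. A stronger condition gives rates (Theorem 2). For locally convergent graphs, transfer also holds across graph size (Corollary 3).
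- We show that a scalar $\gamma$ cannot compensate for large hubs (Prop. 4). Taking the model to infinite size first does not remove the obstruction (Prop. 5).
- We give degree conditions for three normalizations (Prop. 6). For symmetric degree normalization, stable features do not imply uniform transfer (Prop. 7).

## 2 Summary of Results

Secs. 2.1 and 2.2 fix the setting, and Secs. 2.3–2.5 state the results. Earlier work is discussed in Sec. A, and the proofs are in Secs. B–D.

### 2.1 Graph Notation

A *message passing operator* is a symmetric $N\times N$ matrix $P$ with nonnegative entries. We write $\mathcal P$ for a family of such operators of arbitrary sizes. An *adjacency matrix* $A$ is one with entries in $\{0,1\}$, and its degrees are $d=A\mathbf 1$.

For a signal $f$ on the nodes, $\|f\|^2:=\operatorname{avg}_u|f_u|^2$. Products and inequalities between scalar signals are entrywise. Define

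$$
w_k:=\sup_{P\in\mathcal P}\|P^k\mathbf 1\|,\qquad h_\tau:=e^{\tau P}\mathbf 1 .
$$

For $P=A$, the quantity $\|A^k\mathbf 1\|^2$ is the number of walks of length $2k$ per node. We use three conditions on $\mathcal P$.

- **(W)** $w_k^{1/k}=o(k)$ as $k\to\infty$.
- **(U)** For every $\tau>0$, the signals $h_\tau^2$ are uniformly integrable: $\sup_{P}\|h_\tau 1_{\{h_\tau>b\}}\|\to0$ as $b\to\infty$.
- **(S)** For every $\tau>0$, $\sup_P\|e^{\tau P}(h_\tau^2)\|<\infty$.

Lemma 8 shows that (S) ⇒ (U) ⇒ (W).

### 2.2 Base Transfer GNN

We rescale the weights of Ref. [1] so that every update has order-one entries. On $\mathbb R^D$ and $\mathbb R^{4D}$ we use $\langle x,y\rangle=\operatorname{avg}_i x_iy_i$ and the associated norm $|\cdot|$. A residual weight matrix $W$ with rows $W_j$ acts by

$$
(Wx)_j=\langle W_j,x\rangle,\qquad W^*y=\operatorname{avg}_j y_jW_j .
$$

Its root mean square entry is $|W|$, so $\|W\|_{\rm op}\le|W|$. We set $(p\otimes q)_{ji}=p_jq_i$, so that $|p\otimes q|=|p||q|$.

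Inputs in $\mathbb R^{n_0}$ and outputs in $\mathbb R^{n_1}$ carry Euclidean norms, and $m:=n_0+n_1$ is fixed. For the encoder $E\in\mathbb R^{n_0\times D}$ we set $|E|^2=\sum_k|E_k|^2$, and likewise for the decoder $Q\in\mathbb R^{n_1\times D}$. The network is

$$
\begin{aligned}
X^0_u&=x_uE, &
\tilde X^\ell_u&=X^\ell_u+\tfrac1{\gamma L}M_\ell(PX^\ell)_u,\\
X^{\ell+1}_u&=\tilde X^\ell_u+\tfrac1LV_\ell^*\phi(U_\ell\tilde X^\ell_u), &
Z_u&=\big(\langle Q_k,X^L_u\rangle\big)_{k\le n_1},
\end{aligned}\tag{1}
$$

for $0\le\ell<L$, with $M_\ell\in\mathbb R^{D\times D}$ and $U_\ell,V_\ell\in\mathbb R^{4D\times D}$. All initial entries are independent. They are $\mathcal N(0,1)$ for $E,Q$ and $\mathcal N(0,D)$ for $M,U,V$. We assume that $\phi'$ is bounded and Lipschitz, as for tanh, GELU and SiLU.

This is the base transfer GNN of Ref. [1], with linear encoder, decoder and message passing modules. In the notation used there,

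$$
E=W^{(0)}/\sigma_0,\quad Q=W^{(L+1)\top}/\sigma_{L+1},\quad (M,U,V)=\sqrt D\,(\tilde W^\top,W_1^\top,W_2).
$$

The inputs are divided by $\sqrt{n_0}$, and $\phi$ is twice the activation.

**Tasks.** A task specifies, for each $t=0,\dots,T$, an operator $P_t\in\mathcal P$, inputs with $|x_u|\le1$, and a differentiable loss $\mathcal L_t$. The last graph may be a validation graph. The task has constant $\Lambda$ if $R_u(Z):=N\nabla_{Z_u}\mathcal L_t(Z)$ satisfies

$$
|R_u(0)|\le\Lambda,\qquad |R_u(Z)-R_u(Z')|\le\Lambda\big(|Z_u-Z'_u|+\|Z-Z'\|\big).\tag{2}
$$

This includes squared error with bounded labels and cross-entropy, either averaged over nodes or applied after mean pooling. We write $Z_t$ for the output on the $t$-th graph after $t$ updates.

**Optimizers.** The normalized gradient $g$ is $D\nabla\mathcal L$ for $E,Q$ and $D^2L\nabla\mathcal L$ for $M,U,V$. An optimizer is *admissible* if it updates each entry by

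$$
\theta_{t+1}=\kappa_t\theta_t-\mathcal O_t(g_0,\dots,g_t),\tag{3}
$$

where $\kappa_t\in[0,1]$, $\mathcal O_t(0)=0$, and $\mathcal O_t$ is Lipschitz. The rule may differ among the five types of weights, but it does not depend on $D$ or $L$.

The SGD prescription of Ref. [1] is $\mathcal O_t=\eta_0g_t$, possibly with a correction factor for $E$. Its Adam and AdamW prescriptions are $\mathcal O_t=\eta_0\hat m_t/(\sqrt{\hat v_t}+\epsilon)$ with $\kappa_t=1-\eta_0\lambda_0$. These are Lipschitz for $\epsilon>0$ and $0<\beta_2<1$, because $\hat m_t$ is linear and $\sqrt{\hat v_t}$ is a norm in $(g_0,\dots,g_t)$. Our $\epsilon$ is measured against normalized gradients, so its raw value scales with the model, as in Ref. [3].

**Definitions.** Fix $\phi$, $n_0$, $n_1$ and an admissible optimizer.

- $\mathcal P$ has *stable features at $\gamma$* if the initial values of $\|X^L\|$ are tight over all $P\in\mathcal P$, all inputs, all $D\ge3$ and all $L$.
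- $\mathcal P$ has *uniform transfer* if, for all $\gamma,T,\Lambda$, there are deterministic task-dependent $Z_t^\infty$ such that $\mathbb E[1\wedge\|Z_t-Z^\infty_t\|]\to0$ as $\min(D,L)\to\infty$. The convergence must be uniform over $t\le T$ and over tasks with constant $\Lambda$.

### 2.3 Transfer with Sum Aggregation

**Theorem 1 (Walk-Count Criterion).** *In the setting of Sec. 2.2, let $\mathcal P$ be any family of adjacency matrices. The following are equivalent.*

1. *$\mathcal P$ satisfies (W).*
2. *$\mathcal P$ has stable features at every $\gamma>0$.*
3. *$\mathcal P$ has uniform transfer.*

*For general message passing operators, 1 and 2 remain equivalent, and 3 implies both.*

The criterion does not depend on the activation or on the admissible optimizer. For sum aggregation, a property of the first forward pass therefore guarantees transfer through any fixed number of nonlinear training steps.

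### 2.4 Transfer with Weighted Operators

**Theorem 2 (Uniform Transfer).** *Suppose that $\mathcal P$ satisfies (U), and fix $\phi,n_0,n_1,T,\Lambda$. There is a nondecreasing function $\Phi$ with $\Phi(0+)=0$ and the following property. For every task with constant $\Lambda$, every $\gamma\ge1/\Lambda$, and every admissible optimizer with Lipschitz constants at most $\Lambda$ up to step $T$, there are deterministic $Z^\infty_t$ of uniformly bounded norm such that*

$$
\mathbb E\Big[1\wedge\big(\|Z_t-Z_t^\infty\|+|\mathcal L_t(Z_t)-\mathcal L_t(Z_t^\infty)|\big)\Big]\le\Phi\big(L^{-1/2}+D^{-\alpha}\big)\tag{4}
$$

*for all $t\le T$, $D\ge m$ and $L\ge1$. Here $\alpha=1/2$ if the maps $\mathcal O_t$ are linear, and $\alpha=1/\max(m,5)$ in general. Under (S), one can take $\Phi(\varepsilon)=O(\varepsilon\log^{T/2}(1/\varepsilon))$ as $\varepsilon\to0$.*

To see what this says about tuning, let $\lambda$ range over any set of hyperparameters covered by one value of $\Lambda$. For a nonnegative loss and a cap $B\ge1$, put

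$$
J_{D,L}(\lambda)=\mathbb E\min(\mathcal L_T(Z_T),B).
$$

By Eqn. (4), $J_{D,L}$ is uniformly within $B\,\Phi(L^{-1/2}+D^{-\alpha})$ of its limit. Any minimizer $\hat\lambda$ of $J_{D,L}$ therefore satisfies

$$
J_{D',L'}(\hat\lambda)\le\inf_\lambda J_{D',L'}(\lambda)+4B\,\Phi(L^{-1/2}+D^{-\alpha})\qquad\text{for all }D'\ge D,\ L'\ge L .
$$

The graph used for tuning can be reduced as well.

**Corollary 3 (Graph Size).** *Let graphs $\mathcal G_i$, with inputs and labels in a compact set, converge locally as marked graphs [12]. Use one of the three operators of Prop. 6, and assume (U). Train with full batches and an admissible optimizer on $\operatorname{avg}_u l(Z_u,y_u)$. Assume that $l$ and $\nabla_z l$ are jointly continuous and that $\nabla_z l$ is uniformly Lipschitz in $z$. Then the loss at each fixed step converges in probability to a constant as $i,D,L\to\infty$, at arbitrary relative rates.*

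### 2.5 Normalization of the Message Passing Operator

A natural response to Theorem 1 is to choose $\gamma$ separately for each graph. Large hubs defeat this strategy.

**Proposition 4 (Scalar Normalization).** *Let $A_i$ be adjacency matrices such that, for some $p\in(0,1]$,*

$$
\sup_i\operatorname{avg}_ud_u^{1+p}<\infty,\qquad d_{\max}^{\,p}/\log^2N\to\infty .
$$

*If $\{A_i/\gamma_i\}$ has stable features at $\gamma=1$, then $\|A_i\mathbf 1\|/\gamma_i\to0$.*

The hypothesis covers power-law degree sequences with exponent above 2 and polynomially large hubs. The conclusion says that the aggregated messages of every bounded input vanish in norm. For constant inputs, the scalar suggested in Ref. [1] is $\gamma_i=\|A_i\mathbf 1\|$, so it is unstable on these graphs.

On a fixed graph, the effect of the random residual weights disappears as $L\to\infty$. The next result shows that training brings the same obstruction back.

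**Proposition 5 (Two Steps at Infinite Size).** *Let $n_0=n_1=1$ and $\phi(0)=0$. Use SGD with learning rate $\eta_0$, and put $\rho=\eta_0/\gamma^2$. Train with sum aggregation on the path with four nodes and inputs $(1,0,0,0)$, first on $\frac12(Z_2-1)^2$ and then on $\frac12(Z_4-1)^2$, where the subscripts denote nodes. For any operator $P$ with inputs $\mathbf 1$, the limiting output after these two steps satisfies*

$$
Z^\infty\ge\frac2\rho\sinh\!\Big(\frac{\rho^2P}5\Big)\mathbf 1 .
$$

*In particular, for fixed $\gamma$, its norm is bounded over $\mathcal P$ for every $\eta_0$ only if (W) holds.*

The conditions of Sec. 2.1 can often be checked from the degrees.

**Proposition 6 (Degree Conditions).**

1. ***Sum aggregation**, $P=A$. If $\sup\operatorname{avg}_ue^{\tau d_u}<\infty$ for all $\tau$, then (S) holds. Conversely, (W) requires $\sup\operatorname{avg}_ue^{\tau\sqrt{d_u}}<\infty$ for all $\tau$.*
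2. ***Degree normalization**, $P_{uv}=A_{uv}/\sqrt{d_ud_v}$, without isolated nodes. Condition (W) always holds. Condition (U) holds if $d/d_{\min}$ is uniformly integrable, and (S) holds if $\|d/d_{\min}\|$ is bounded.*
3. ***Metropolis weights** [13], $P_{uv}=1/\max(d_u,d_v)$ on edges and $0$ elsewhere. Condition (S) holds for the family of all graphs.*

Degree normalization therefore transfers on the graphs of Prop. 4, provided that they have no isolated nodes. It does not transfer on all graphs.

**Proposition 7 (Stability without Transfer).** *Let $\phi=\tanh$, $n_0=3$ and $n_1=1$, and use SGD with $\eta_0=1$. The degree-normalized adjacency matrices of stars have stable features at every $\gamma$, but they do not have uniform transfer.*

In the proof, the width equals the degree of the hub, and the trained output remains random as both grow.

## 3 Discussion

These results justify the parameterization of Ref. [1], in the setting of Sec. 2.2, whenever (U) holds. They also show that a scalar $\gamma$ cannot in general replace degree normalization. This does not conflict with the experiments on $\gamma$ in Ref. [1], which use small superpixel graphs. When nothing is known about the degrees, Metropolis weights are the only one of our three choices with a uniform guarantee.

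The analysis has several limits. The number of steps is fixed, and the constants may grow rapidly with it and with $m$. We do not treat ReLU, LayerNorm, attention, or Adam with $\epsilon=0$. The negative results use particular inputs and tasks, so they do not say that every dataset on a graph with hubs fails. Prop. 4 concerns one scalar shared by all layers. Finally, for weighted operators (W) is necessary and (U) is sufficient. Prop. 7 shows that (W) is not sufficient, but we do not know the exact condition.

## A Related Works

The closest limit theorems concern residual networks without a graph. Chizat [4] compares trained networks with a mean ODE by stochastic approximation and propagation of chaos. Our infinite-depth model and our coupling of neurons follow that work. Chaintron, Chizat and Maass [5] add the infinite-width limit for clipped gradient descent, with constants that depend on the number of samples.

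Gibson and Reisinger sharpen the output rate in Ref. [6], using the fact that neurons depend on the training history through Gaussian projections and Gram matrices. That paper also describes an independent unclipped bound with a logarithmic loss at each step, like ours. Ref. [7] treats AdamW. For linear networks, see Refs. [8, 9].

On one fixed graph, Theorem 2 is best viewed as an adaptation of these results, and we do not claim optimal rates in $D$ and $L$. Our contribution is the dependence on the graph, together with the matching necessity result.

Transfer across graph size has been studied through graphon limits of continuous-depth GNNs [10] and through local limits [11]. Corollary 3 uses the viewpoint of Ref. [11] and lets width and depth grow too. Condition (W) is a uniform version of the statement that $\mathbf 1$ is an entire vector of $P$, a notion from the theory of analytic vectors [14].

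## B Walks and Degrees

**Lemma 8.** *The sequence $w_k^{1/k}$ is nondecreasing. Condition (W) holds if and only if $\sup_P\|h_\tau\|<\infty$ for every $\tau$. Moreover (S) ⇒ (U) ⇒ (W), and (W) ⇒ (U) for adjacency matrices.*

*Proof.* By the spectral theorem, $\|P^k\mathbf 1\|^2=\int\lambda^{2k}d\mu$ for a probability measure $\mu$. This gives monotonicity. Since the entries of $P$ are nonnegative,

$$
\frac{\tau^k}{k!}\|P^k\mathbf 1\|\le\|h_\tau\|\le\sum_j\frac{\tau^j}{j!}w_j .
$$

Stirling's formula gives the stated equivalence. Under (S), $\|h_\tau^2\|$ is bounded, which gives (U). Under (U), $\|h_\tau\|$ is bounded, which gives (W).

Now let $P=A$. The entries of $A^k$ are nonnegative integers, so

$$
(A^k\mathbf 1)_u\le\sum_v(A^k)_{uv}^2=(A^{2k})_{uu}.
$$

Concatenating closed walks gives $((A^{2k})_{uu})^4\le(A^{8k}\mathbf 1)_u$. Hence $\operatorname{avg}_u(A^k\mathbf 1)_u^4\le w_{4k}^2$.

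Under (W), each partial sum of the series for $h_\tau$ therefore has uniformly bounded fourth moment. The tails of the series tend to zero in $\|\cdot\|$, uniformly over the family. These two facts give (U). ∎

*Proof of Prop. 6.*

**Sum aggregation.** Sidorenko's inequality [15] states that a tree with $r$ edges has at most $\sum_ud_u^r$ homomorphisms into a graph. The quantity $N\|A^i((A^j\mathbf 1)(A^k\mathbf 1))\|^2$ counts the homomorphisms of a tree with $2(i+j+k)$ edges. Expanding the three exponentials gives

$$
\|e^{\tau A}(h_\tau^2)\|\le\sum_r\frac{(3\tau)^r}{r!}\|d^r\|\le\sum_r2^{-r}\|e^{6\tau d}\| .
$$

Conversely, $d_u^k\le(A^{2k})_{uu}$ gives $\operatorname{avg}_ud_u^{k/2}\le w_k$. Multiply by $\tau^k/k!$ and sum over $k$.

**Degree normalization.** Here $\|P\|_{\rm op}\le1$, so $w_k\le1$. Also $P\sqrt d=\sqrt d$ and $\mathbf 1\le\sqrt{d/d_{\min}}$. Thus $h_\tau^2\le e^{2\tau}d/d_{\min}$, which gives the other two claims.

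**Metropolis weights.** Here $P\mathbf 1\le\mathbf 1$, so $e^{\tau P}(h_\tau^2)\le e^{3\tau}\mathbf 1$. ∎

## C Scaling Analysis

The operator norm of $P$ may be unbounded over $\mathcal P$. We therefore estimate each node separately, using $h_\tau$ as an envelope, and average over nodes only at the end.

Constants $C$ and $\tau$ may increase from line to line. They depend only on the fixed quantities in Theorem 2. We write $f\lesssim h$ if $f\le Ch_\tau$ for such constants. Under (W),

$$
\mathbf 1\lesssim h,\qquad Ph\lesssim h,\qquad e^{\tau P}h\lesssim h,\qquad\|h\|\le C,
$$

because $Ph_\tau\le h_{\tau+1}$ and $e^{\sigma P}h_\tau=h_{\sigma+\tau}$.

We repeatedly use the following form of Grönwall's inequality. Let $y^k$ and $f$ be nonnegative signals, and let $\lambda_i\ge0$ satisfy $\sum_i\lambda_i\le\tau$. Then

$$
y^k\le f+\sum_{i<k}\lambda_i(I+P)y^i\ \text{ for all }k\quad\Longrightarrow\quad y^k\le e^\tau e^{\tau P}f.\tag{5}
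$$

Indeed, the right side $b^k$ of the hypothesis obeys $b^{k+1}\le(I+\lambda_k(I+P))b^k$. The integral version follows by iteration.

We also use the standard fact that an $a\times b$ standard Gaussian matrix has Euclidean operator norm at most $C(\sqrt a+\sqrt b+r)$ with probability at least $1-2e^{-r^2}$ [16, Theorem 4.4.5]. In our normalization, the initial operator norms of $M_\ell,U_\ell,V_\ell$ thus have all moments bounded uniformly in $D$.

### C.1 Feature Stability

**Proposition 9.** *Condition (W) implies stable features at every $\gamma$. Conversely, let $D\ge3$, and let every input be the first basis vector. At initialization, for every $b>0$,*

$$
\mathbb P(\|X^L\|\le b)\le\frac{2b\,(2\gamma L)^L}{\|P^L\mathbf 1\|},\qquad
\mathbb P(\|Z\|\le b)\le\frac{2b\sqrt D\,(2\gamma L)^L}{\|P^L\mathbf 1\|}.\tag{6}
$$

*Proof.*

**Upper bound.** Put $\nu^0_\ell=1+\|M_\ell\|_{\rm op}+\|U_\ell\|_{\rm op}+\|V_\ell\|_{\rm op}$. Each residual step of block $\ell$ changes its input $Y$ at node $u$ by at most

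$$
CL^{-1}(\nu_\ell^0)^2\big(1+|Y_u|+(P|Y|)_u\big).
$$

On the event that $|E|$ and $\operatorname{avg}_\ell(\nu_\ell^0)^2$ are at most $b$, Eqn. (5) gives $|X^L|\lesssim h$, with constants depending on $b$ and $\gamma$. By Markov's inequality this event has probability at least $1-C/b$.

**Lower bound.** For a centered isotropic Gaussian vector $\xi\in\mathbb R^D$ and a fixed vector $a$,

$$
\mathbb E|a+\xi|^{-1}\le\min\big(|a|^{-1},\ \mathbb E|\xi|^{-1}\big).\tag{7}
$$

To see this, note that $|\cdot|^{-1}$ is superharmonic for $D\ge3$. Its mean over the sphere of radius $r$ about $a$ is thus at most $1/|a|$. That mean is symmetric in $|a|$ and $r$, so it is also at most $1/r$. If $\xi$ has standard entries, then $\mathbb E|\xi|^{-1}\le\sqrt{D/(D-2)}\le2$.

Assume $P\ne0$, and set

$$
f=\frac{P^L\mathbf 1}{\|P^L\mathbf 1\|},\qquad v_\ell=\operatorname{avg}_u(P^{L-\ell}f)_uX_u^\ell .
$$

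Then $v_0=\|P^L\mathbf 1\|E_1$. By symmetry of $P$,

$$
v_{\ell+1}=a_\ell+\tfrac1{\gamma L}M_\ell v_\ell+\tfrac1LV_\ell^*c_\ell ,
$$

where $a_\ell$ is determined by the earlier layers and $c_\ell$ does not depend on $V_\ell$.

First integrate over $V_\ell$ and use the first bound in Eqn. (7) to remove the last term. Next integrate over $M_\ell$ and use the second bound, noting that $M_\ell v_\ell$ has independent $\mathcal N(0,|v_\ell|^2)$ entries. This gives $\mathbb E|v_{\ell+1}|^{-1}\le2\gamma L\,\mathbb E|v_\ell|^{-1}$, and hence

$$
\mathbb E|v_L|^{-1}\le2(2\gamma L)^L/\|P^L\mathbf 1\| .
$$

Since $\|X^L\|\ge|v_L|$, Markov's inequality gives the first bound in Eqn. (6). For the second, $\|Z\|\ge|\langle Q_1,v_L\rangle|$. Given $v_L$, this inner product is $\mathcal N(0,|v_L|^2/D)$, so it lies in $[-b,b]$ with probability at most $b\sqrt D/|v_L|$. ∎

### C.2 The Infinite-Depth Model

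In Secs. C.2–C.4 we assume (U) and absorb $1/\gamma$ into $P$. This preserves (U) and (S), since $P/\gamma\le\Lambda P$ entrywise.

With $G_u=ND\,\partial\mathcal L/\partial X_u$, the backward pass is

$$
\begin{aligned}
G_u^L&=R_uQ, & B_{\ell u}&=\phi'(U_\ell\tilde X_u^\ell)\odot V_\ell G_u^{\ell+1},\\
\tilde G_u^\ell&=G_u^{\ell+1}+\tfrac1LU_\ell^*B_{\ell u}, & G_u^\ell&=\tilde G_u^\ell+\tfrac1LM_\ell^*(P\tilde G^\ell)_u .
\end{aligned}
$$

The normalized gradients are

$$
\begin{gathered}
g^E=\operatorname{avg}_ux_u\otimes G_u^0,\qquad g^Q=\operatorname{avg}_uR_u\otimes X_u^L,\qquad g^M_\ell=\operatorname{avg}_u\tilde G_u^\ell\otimes(PX^\ell)_u,\\
g^U_\ell=\tfrac14\operatorname{avg}_uB_{\ell u}\otimes\tilde X_u^\ell,\qquad g^V_\ell=\tfrac14\operatorname{avg}_u\phi(U_\ell\tilde X_u^\ell)\otimes G_u^{\ell+1}.
\end{gathered}\tag{8}
$$

The *infinite-depth model* of width $D$ has depth variable $s\in[0,1]$. Its parameters are $\bar E$, $\bar Q$, matrices $\bar M(s)$, and one random neuron $\bar U(s,\omega),\bar V(s,\omega)\in\mathbb R^D$. They are initialized as follows.

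- The stacked matrix $(\bar E;\bar Q)$ is a deterministic $\zeta\in\mathbb R^{m\times D}$ with $|\zeta|^2:=\sum_k|\zeta_k|^2\le4m$.
- $\bar M(s)=0$.
- $(\bar U,\bar V)=\omega=(\omega^U,\omega^V)$, which has independent $\mathcal N(0,D)$ entries.

Expectation over $\omega$ replaces the average over neurons, so $\bar Ux=\langle\bar U,x\rangle$ and $\bar U^*c=\mathbb E[c\,\bar U]$. The two passes are

$$
\begin{aligned}
\partial_s\bar X_u&=\bar M(P\bar X)_u+\bar V^*\phi(\bar U\bar X_u), & \bar X_u(0)&=x_u\bar E,\\
-\partial_s\bar G_u&=\bar M^*(P\bar G)_u+\bar U^*\big[\phi'(\bar U\bar X_u)\,\bar V\bar G_u\big], & \bar G_u(1)&=\bar R_u\bar Q .
\end{aligned}\tag{9}
$$

The output $\bar Z$ is read from $\bar X(1)$ with $\bar Q$, and $\bar R=R(\bar Z)$. The gradients are given by Eqn. (8), with $\bar X(s)$ and $\bar G(s)$ in place of the states of block $\ell$. The parameters follow Eqn. (3). We denote the outputs by $\bar Z_t[\zeta]$, and write $\bar\kappa_t=\prod_{i<t}\kappa_i$ for the relevant type of weight.

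**Lemma 10.** *For $t\le T$, the model is well defined and $|\bar E|,|\bar Q|,|\bar M(s)|\le C$. For all $p\ge2$,*

$$
\big\|\,|\bar U-\bar\kappa_t\omega^U|+|\bar V-\bar\kappa_t\omega^V|\,\big\|_{L^p(\omega)}\le C\sqrt p .
$$

*Moreover, $|\bar X|$, $|\bar G|$ and the norm of each drift term in Eqn. (9) are $\lesssim h$.*

*Proof.* The parameter bounds hold at $t=0$. Assume that they hold at step $t$. For deterministic $y$, the variables $\langle\omega^U,y\rangle$ and $\langle\omega^V,y\rangle$ are $\mathcal N(0,|y|^2)$. Hence

$$
\|\bar Uy\|_{L^p}+\|\bar Vy\|_{L^p}\le C\sqrt p\,|y|.\tag{10}
$$

In particular, $\bar U$ and $\bar V$ are bounded operators into $L^2(\omega)$. The forward equation is therefore globally Lipschitz, and the backward equation is linear with bounded coefficients.

Eqns. (5) and (2) give $|\bar X|\lesssim h$, then $|\bar R|\lesssim h$, then $|\bar G|\lesssim h$. The drift bounds follow. By the Cauchy–Schwarz and Minkowski inequalities, $|\bar g^E|,|\bar g^Q|,|\bar g^M|\le C$, while $|\bar g^U|$ and $|\bar g^V|$ have $L^p$ norm at most $C\sqrt p$. Since $|\mathcal O_t(g)|\le C\sum_i|g_i|$, the parameter bounds hold at step $t+1$. ∎

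### C.3 Update Stability

**Proposition 11.** *Let $\zeta,\zeta'$ be deterministic, with $|\zeta|^2,|\zeta'|^2\le4m$. Start the finite network from $(E;Q)=\zeta$ and Gaussian residual weights. Then*

$$
\mathbb E\big[1\wedge\|Z_t-\bar Z_t[\zeta']\|\big]\le\Phi_0(\varepsilon),\qquad\varepsilon:=L^{-1/2}+|\zeta-\zeta'|,\qquad t\le T.
$$

*Here $\Phi_0$ is concave, nondecreasing and independent of $D$, $L$ and the task, and $\Phi_0(0+)=0$. Under (S), $\Phi_0(\varepsilon)=O(\varepsilon\log^{T/2}(1/\varepsilon))$.*

*Proof.*

**Coupling.** Draw $s_\ell$ uniformly from $[\ell/L,(\ell+1)/L]$, independently of each other and of the weights. Sampling the depth at random avoids any need for regularity of the weights in $s$.

Let $\omega_{\ell j}$ be the initial $j$-th rows of $U_\ell$ and $V_\ell$. Define reference weights at step $t$ by

$$
\hat M_\ell=\bar\kappa_tM_\ell^{\rm init}+\bar M(s_\ell),\qquad\hat U_{\ell j}=\bar U(s_\ell,\omega_{\ell j}),\qquad\hat V_{\ell j}=\bar V(s_\ell,\omega_{\ell j}).
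$$

These are independent across blocks and have the same initial values as the true weights. They follow Eqn. (3), with gradients given by Eqn. (8) evaluated at $\hat U_\ell,\hat V_\ell,\bar X(s_\ell),\bar G(s_\ell)$.

Put

$$
\nu_\ell=\nu^0_\ell+\sum_{t\le T}\big(|\hat U_{\ell,t}-\bar\kappa_tU_\ell^{\rm init}|+|\hat V_{\ell,t}-\bar\kappa_tV_\ell^{\rm init}|\big).
$$

The $\nu_\ell$ are independent, and $\mathbb E\nu_\ell^4\le C$ by Lemma 10. By Chebyshev's inequality, the event

$$
\Omega=\{\operatorname{avg}_\ell\nu_\ell^2\le1+\max_\ell\mathbb E\nu_\ell^2\}
$$

has probability at least $1-C/L$. For a scalar random variable $Y$, write $[Y]=(\mathbb E1_\Omega Y^2)^{1/2}$.

**A priori bounds.** The reference weights have operator norms at most $C\nu_\ell$. On $\Omega$, the same holds for the true weights, $|E|,|Q|\le C$, and all true forward and backward states are $\lesssim h$.

This follows by induction on $t$. The weight bounds give the state bounds through Eqns. (5) and (2). Eqn. (8) then gives $|g^E|,|g^Q|,|g^M_\ell|\le C$ and $|g^U_\ell|,|g^V_\ell|\le C\nu_\ell$. Eqn. (3) gives the weight bounds at the next step. All pathwise estimates below are on $\Omega$.

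Fix a step $t$, and define

$$
\Delta_\ell=|M_\ell-\hat M_\ell|+|U_\ell-\hat U_\ell|+|V_\ell-\hat V_\ell|,\qquad
\Delta=|E-\bar E|+|Q-\bar Q|+(\operatorname{avg}_\ell\Delta_\ell^2)^{1/2}.
$$

Measure gradient errors in the same norm. Suppose that $\delta$ bounds $\varepsilon$, $[\Delta]$, and the $[\cdot]$-norms of the gradient errors at all earlier steps.

**Forward pass.** Compare $X^\ell$ and $\tilde X^\ell$ with $\bar X(s_\ell)$, and compare $X^L$ with $\bar X(1)$. Let $\mathcal E_u$ be the largest of these errors at node $u$. Consider the reference increments

$$
\hat M_\ell(P\bar X(s_\ell))_u\qquad\text{and}\qquad\hat V_\ell^*\phi(\hat U_\ell\bar X_u(s_\ell)).
$$

Each sequence is independent across $\ell$ and has second moments at most $Ch_\tau(u)^2$. Its mean is the average over $[\ell/L,(\ell+1)/L]$ of the corresponding drift term in Eqn. (9).

Sum these increments, with weight $1/L$, up to any residual step. The result differs from the corresponding change in $\bar X_u$ by two martingales and by drift integrals over at most one interval each. Let $\xi_u$ be the largest norm of this difference. Doob's inequality and Lemma 10 give $[\xi_u]\le CL^{-1/2}h_\tau(u)$.

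For any state $Y$, the true and reference increments satisfy

$$
\begin{aligned}
|M_\ell(PY)_u-\hat M_\ell(P\bar X)_u|&\le C\nu_\ell(P|Y-\bar X|)_u+\Delta_\ell(P|\bar X|)_u,\\
|V_\ell^*\phi(U_\ell Y_u)-\hat V_\ell^*\phi(\hat U_\ell\bar X_u)|&\le C\nu_\ell^2|Y_u-\bar X_u|+C\nu_\ell\Delta_\ell(1+|\bar X_u|).
\end{aligned}
$$

Since $\operatorname{avg}_\ell\nu_\ell\Delta_\ell\le C\Delta$, Eqn. (5) gives $\mathcal E\le Ce^{\tau P}(\Delta h_\tau+\xi)$. The matrix $e^{\tau P}$ is deterministic and nonnegative. Minkowski's inequality and Eqn. (2) therefore give

$$
[\mathcal E_u]+\big[|Z_u-\bar Z_u|\big]+\big[|R_u-\bar R_u|\big]+\big[|G_u^L-\bar G_u(1)|\big]\le C\delta\,h_\tau(u).\tag{11}
$$

**Backward pass.** Write $\hat B_{\ell u}=\phi'(\hat U_\ell\bar X_u)\odot\hat V_\ell\bar G_u$, with barred states evaluated at $s_\ell$. Then

$$
|B_{\ell u}-\hat B_{\ell u}|\le C\nu_\ell|G_u^{\ell+1}-\bar G_u|+C\Delta_\ell|\bar G_u|+q_{\ell u},\tag{12}
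$$

where

$$
q_{\ell u}=\big|\big(\phi'(U_\ell\tilde X_u^\ell)-\phi'(\hat U_\ell\bar X_u)\big)\odot\hat V_\ell\bar G_u\big| .
$$

This term multiplies a forward error by a backward state, and both can be large at a hub. It is the only place where (U) is needed in addition to (W).

Put $r=U_\ell\tilde X_u^\ell-\hat U_\ell\bar X_u$ and $y=\hat V_\ell\bar G_u$. Then

$$
q_{\ell u}^2\le C\operatorname{avg}_j(1\wedge r_j^2)\,y_j^2,\qquad|r|\le C\nu_\ell\mathcal E_u+\Delta_\ell|\bar X_u| .
$$

By Eqn. (11), $\mathbb E1_\Omega\operatorname{avg}_{\ell,j}r_j^2\le C\delta^2h_\tau(u)^2$. By Eqn. (10), $y_j/h_\tau(u)$ is sub-Gaussian with bounded constant.

For $K\ge1$, split according to whether $|y_j|\le Kh_\tau(u)$. With $q_u=(\operatorname{avg}_\ell q_{\ell u}^2)^{1/2}$, this gives

$$
[q_u]\le Ch_\tau(u)\Big(K\big(1\wedge\delta h_\tau(u)\big)+e^{-K^2/C}\Big).\tag{13}
$$

Now compare $G^{\ell+1}$ and $\tilde G^\ell$ with $\bar G(s_\ell)$, and compare $G^0$ with $\bar G(0)$. Let $\mathcal E'_u$ be the largest error. The reference increments $\hat M_\ell^*(P\bar G)_u$ and $\hat U_\ell^*\hat B_{\ell u}$ have the same independence, mean and moment properties as in the forward pass. Their discrepancy $\xi'_u$ thus satisfies $[\xi'_u]\le CL^{-1/2}h_\tau(u)$.

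The message passing increment is bounded as before. For the other increment,

$$
|U_\ell^*B_{\ell u}-\hat U_\ell^*\hat B_{\ell u}|\le C\nu_\ell|B_{\ell u}-\hat B_{\ell u}|+C\nu_\ell\Delta_\ell|\bar G_u| .
$$

Eqns. (12) and (5) give

$$
\mathcal E'\le Ce^{\tau P}\big(|G^L-\bar G(1)|+\Delta h_\tau+\xi'+q\big).
$$

Define $\psi(\delta)=\sup_P\|e^{\tau P}(h_\tau(1\wedge\delta h_\tau))\|$. By Eqns. (11) and (13),

$$
\big[\|\mathcal E'\|\big]+\big[\|q\|\big]\le C\big(\delta+K\psi(\delta)+e^{-K^2/C}\big).\tag{14}
$$

**Gradients.** Apply Cauchy–Schwarz over nodes in Eqn. (8), using the a priori bounds and Eqn. (12). The errors in $g^E$ and $g^Q$ are at most $C(\|\mathcal E\|+\|\mathcal E'\|+\|R-\bar R\|)$. The errors in $g^M_\ell$, $g^U_\ell$ and $g^V_\ell$ are at most

$$
C\big(\nu_\ell\|\mathcal E\|+\nu_\ell\|\mathcal E'\|+\Delta_\ell+\|q_{\ell\,\cdot}\|\big).
$$

After taking the root mean square over $\ell$ and then $[\cdot]$, these are bounded by a constant times the right side of Eqn. (14). Since Eqn. (3) is Lipschitz, the induction hypothesis holds at successive steps with $\delta_0=C\varepsilon$ and

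$$
\delta_{t+1}=C\inf_{K\ge1}\big(\delta_t+K\psi(\delta_t)+e^{-K^2/C}\big).\tag{15}
$$

**The modulus.** Let $f=h_\tau(1\wedge\delta h_\tau)$. For every $b>0$,

$$
\|f\|\le\delta b^2+\|h_\tau1_{\{h_\tau>b\}}\| .
$$

By (U), $\|f\|\to0$ uniformly over $\mathcal P$ as $\delta\to0$. Symmetry of $P$ and the bound $0\le f\le h_\tau$ give

$$
\|e^{\tau P}f\|^2=\operatorname{avg}_uf_u(e^{2\tau P}f)_u\le\|f\|\,\|h_{3\tau}\| .
$$

Hence $\psi(0+)=0$, and Eqn. (15) shows that $\delta_T\to0$ as $\varepsilon\to0$.

Under (S), $\psi(\delta)\le C\delta$. Taking $K=C\sqrt{\log(1/\varepsilon)}$ then gives $\delta_T\le C\varepsilon\log^{T/2}(1/\varepsilon)$ for small $\varepsilon$.

By Eqn. (11), the expectation in the proposition is at most $1\wedge(C\delta_T+C\varepsilon^2)$. Let $\Phi_0$ be the least concave nondecreasing majorant of this function of $\varepsilon$. It tends to zero at zero. Under (S) it keeps the stated order, because $\varepsilon\log^{T/2}(1/\varepsilon)$ is increasing and concave near zero. ∎

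### C.4 Changing the Width

**Lemma 12.** *Let $\iota:\mathbb R^{D'}\to\mathbb R^D$ be a linear isometry for the averaged inner products, applied to $\zeta$ row by row. Then $\bar Z_t[\iota\zeta]=\bar Z_t[\zeta]$ in either of two cases:*

1. *$\iota$ repeats each coordinate equally often and permutes the result;*
2. *the maps $\mathcal O_t$ are linear.*

*Proof.* The vector $\iota^*\omega$ has the initial neuron law in width $D'$. It is independent of the centered vector $(I-\iota\iota^*)\omega$. Use primes for the model of width $D'$. We claim that at every step

$$
\bar E=\iota\bar E',\qquad\bar M=\iota\bar M'\iota^*,\qquad\bar U(s,\omega)=\iota\bar U'(s,\iota^*\omega)+\bar\kappa_t(I-\iota\iota^*)\omega^U,
$$

and likewise for $\bar Q$ and $\bar V$. This holds initially.

Suppose that it holds at step $t$. The orthogonal parts of the neuron do not affect inner products with the range of $\iota$, and they average to zero in Eqn. (9). Thus $\bar X=\iota\bar X'$ and $\bar G=\iota\bar G'$. The gradients are then the images of the primed gradients. In both cases Eqn. (3) commutes with taking these images, so the claim holds at step $t+1$. ∎

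*Proof of Theorem 2.* Apply Prop. 11 to the pairs $(\zeta,\zeta)$ and $(\zeta,\zeta')$, and let $L\to\infty$. This gives

$$
1\wedge\|\bar Z_t[\zeta]-\bar Z_t[\zeta']\|\le\Phi_0(|\zeta-\zeta'|).\tag{16}
$$

Let $\mu_\zeta$ be the empirical law of the columns of $\zeta$. Given two matrices of different widths, repeat their columns to reach a common width. An optimal coupling of the two empirical laws is then given by a permutation. By Lemma 12, Eqn. (16) holds across widths with the Wasserstein distance $W_2(\mu_\zeta,\mu_{\zeta'})$ in place of $|\zeta-\zeta'|$.

Consequently $\bar Z_t[\zeta]$ has a limit $Z_t^\infty$ as $\mu_\zeta\to\mu:=\mathcal N(0,I_m)$ in $W_2$, and

$$
1\wedge\|\bar Z_t[\zeta]-Z_t^\infty\|\le\Phi_0(W_2(\mu_\zeta,\mu)).
$$

Lemma 10 gives $\|Z_t^\infty\|\le C$.

Now let $\zeta$ be Gaussian, so that $\mathbb P(|\zeta|^2>4m)\le C/D$. By Theorem 1 of Ref. [17], $\mathbb EW_2(\mu_\zeta,\mu)^2$ is $O(D^{-1/2})$ for $m<4$, $O(D^{-1/2}\log D)$ for $m=4$, and $O(D^{-2/m})$ for $m>4$. Thus $\mathbb EW_2(\mu_\zeta,\mu)\le CD^{-1/\max(m,5)}$. Condition on $\zeta$, apply Prop. 11, and use Jensen's inequality. This bounds the output error in Eqn. (4).

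For linear $\mathcal O_t$, let $\Sigma_{kk'}=\langle\zeta_k,\zeta_{k'}\rangle$. The second case of Lemma 12 gives $\bar Z_t[\zeta]=\bar Z_t[\sqrt m\,\Sigma^{1/2}]$, a model of width $m$. Hence $Z_t^\infty=\bar Z_t[\sqrt m\,I]$. Moreover,

$$
|\sqrt m\,\Sigma^{1/2}-\sqrt m\,I|=\|\Sigma^{1/2}-I\|_F\le\|\Sigma-I\|_F,\qquad\mathbb E\|\Sigma-I\|_F^2=\frac{m(m+1)}D .
$$

Eqn. (16) now gives $\alpha=1/2$.

Finally, Eqn. (2) shows that $\mathcal L_t$ is $C$-Lipschitz on the unit ball about $Z_t^\infty$. This bounds the loss error. ∎

### C.5 The Criterion and Graph Size

*Proof of Theorem 1.* Prop. 9 gives 1 ⇒ 2. For adjacency matrices, Lemma 8 and Theorem 2 give 1 ⇒ 3.

Suppose that (W) fails for a family of message passing operators. Then there are $a>0$, depths $L_i\to\infty$ and operators $P_i\in\mathcal P$ with $\|P_i^{L_i}\mathbf 1\|\ge(aL_i)^{L_i}$. Take $\gamma=a/4$, $D_i=L_i$ and the inputs of Prop. 9.

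Both bounds in Eqn. (6) tend to zero for every $b$. The initial features and outputs therefore diverge in probability, so 2 fails. On each fixed graph, however, Theorem 2 applies and gives $Z_0^\infty=0$. This is because the initial drift in Eqn. (9) vanishes and $\langle E_k,Q_{k'}\rangle\to0$. So 3 fails as well. ∎

*Proof of Corollary 3.* Fix $D$ and $L$, and let $\Theta$ denote all the weights. The output $Z_u$ and its derivative in $\Theta$ are continuous functions of $\Theta$ and of the marked ball of radius $L+1$ about $u$. Induction over the layers bounds both by

$$
C_\Theta\big((I+P)^L\mathbf 1\big)_u\le C_\Theta\,h_L(u),
$$

with $C_\Theta$ locally bounded in $\Theta$. The loss at $u$ and its gradient are thus bounded by a multiple of $h_L(u)^2$, which is uniformly integrable.

Local convergence now implies that the averaged loss and its gradient converge as $i\to\infty$, locally uniformly in $\Theta$. By induction on $t$, the training loss converges for every initialization.

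By Theorem 2, this loss approximates the infinite-size loss on $\mathcal G_i$, uniformly in $i$, when $D$ and $L$ are large. The infinite-size losses therefore form a Cauchy sequence in $i$. A second use of Theorem 2 gives the joint limit. ∎

## D Failures of Normalization

### D.1 Scalar Normalization

*Proof of Prop. 4.* Put $P=A_i/\gamma_i$. Tightness gives a constant $b$ with $\mathbb P(\|X^L\|\le b)\ge1/2$ for all $i$ and $L$. By Eqn. (6),

$$
\|P^L\mathbf 1\|\le4b\,(2L)^L .
$$

A nonnegative Perron vector of Euclidean norm one has entries that sum to at least one. Hence $\|P^L\mathbf 1\|\ge\lambda_{\max}(P)^L/\sqrt N$. Taking $L=\lceil\log N\rceil$ gives $\lambda_{\max}(P)\le C\log N$.

Since $\lambda_{\max}(A_i)\ge\sqrt{d_{\max}}$, we obtain $\gamma_i\ge\sqrt{d_{\max}}/(C\log N)$. Therefore

$$
\frac{\|A_i\mathbf 1\|^2}{\gamma_i^2}\le\frac{d_{\max}^{1-p}\operatorname{avg}_ud_u^{1+p}}{\gamma_i^2}\le\frac{C\log^2N}{d_{\max}^{\,p}}\to0 .\qquad∎
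$$

### D.2 Two Steps at Infinite Size

In the remaining proofs we use the infinite-depth model and drop the bars. We write $e_0$ for the initial decoder row and $e_1,e_2,\dots$ for the initial encoder rows. Let $F(y)=V^*\phi(Uy)$, and let $F'$ be its derivative in $y$. At initialization $F\equiv0$, since $\omega^V$ is centered and independent of $\omega^U$.

*Proof of Prop. 5.* By Sec. C.4, the limit is the model of width 2 with orthonormal $e_0,e_1$.

**First step.** The state $X$ equals $e_1$ at node 1 and vanishes elsewhere. The state $G/N$ equals $-e_0$ at node 2 and vanishes elsewhere. The supports are disjoint and $\phi(0)=0$, so only $M$ changes. It becomes $(\eta_0/\gamma)\,e_0\otimes e_1$.

**Second step.** The nonzero states are now

$$
X_1=e_1,\qquad X_2=s\rho\,e_0,\qquad G_3/N=-(1-s)\rho\,e_1,\qquad G_4/N=-e_0 .
$$

The supports are again disjoint, so again only $M$ changes. It becomes

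$$
M(s)=\frac{\eta_0}\gamma\big(e_0\otimes e_1+\rho^2s(1-s)\,e_1\otimes e_0\big).
$$

**Evaluation.** Write $X=p\,e_1+q\,e_0$ for scalar signals $p,q$. Then

$$
p'=\rho^3s(1-s)Pq,\qquad q'=\rho Pp,\qquad p(0)=\mathbf 1,\qquad q(0)=0,
$$

and $Z^\infty=q(1)$. All terms of the Picard series are nonnegative. Restricting every integration variable to $[1/4,3/4]$ gives

$$
Z^\infty\ge\sum_{k\ge0}\Big(\frac3{16}\Big)^k\frac{\rho^{4k+1}P^{2k+1}\mathbf 1}{2^{2k+1}(2k+1)!}\ge\frac2\rho\sinh\!\Big(\frac{\rho^2P}5\Big)\mathbf 1 .
$$

If this is bounded over $\mathcal P$ for every $\rho$, then $w_k^{1/k}=o(k)$ along odd $k$. The monotonicity in Lemma 8 gives (W). ∎

### D.3 Degree Normalization on Stars

*Proof of Prop. 7.* Stability follows from Props. 6 and 9. To disprove uniform transfer, take $\gamma=1$ and the task below. An edge is a star with one leaf. Unlisted inputs are zero, subscripts on $Z$ denote nodes, and $\beta>0$ is a small constant to be chosen.

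| Step | Graph | Inputs | Loss |
|---|---|---|---|
| 0 | edge | $(1,0,0)$ at node 1 | $\frac12(Z_2-1)^2$ |
| 1 | edge | $(0,1,0)$ at node 1 | $\frac12(Z_2-1)^2$ |
| 2 | star with $D$ leaves | $(0,0,1)$ at each leaf | average of $\frac12(Z_u-\beta)^2$ over leaves |
| 3 | edge | $(0,0,1)$ at node 1 | zero (evaluation only) |

Let $z_D$ be the final output at node 1 of the infinite-depth model of width $D$ with Gaussian $\zeta$. If transfer were uniform, then letting $L\to\infty$ first and using Prop. 11 would show that $z_D$ concentrates around deterministic values as $D\to\infty$. We show instead that it has a nondegenerate limit law.

**Reduction to a continuous function.** Let $H=\operatorname{span}(e_0,e_1,e_2)$, and write $e_3=f+y_0/\sqrt D$ with $f\perp H$ and $y_0\in H$. By Lemma 12, we may work in width 4, in the Gram–Schmidt basis of $(e_0,e_1,e_2,e_3)$. Then $(e_0,e_1,e_2,f)$ converges in probability to that basis, and $y_0$ is standard Gaussian in $H$.

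The first two updates take place in $H$ and leave $e_3$ unchanged. After them $Mf=0$, and $\langle U,f\rangle$ is a centered Gaussian independent of $V$. Since $\phi$ is odd, $F(f)=0$.

On the star, write $f+y/\sqrt D$ for the state of a leaf and $c$ for the state of the hub. Let $p$ be the sum of $G_u/N$ over the leaves, and let $q=\sqrt D\,G_{\rm hub}/N$. Eqn. (9) becomes

$$
\begin{aligned}
y'&=Mc+\int_0^1F'\big(f+\sigma y/\sqrt D\big)\,y\,d\sigma, & c'&=My+F(c),\\
-p'&=M^*q+F'\big(f+y/\sqrt D\big)^*p, & -q'&=M^*p+F'(c)^*q ,
\end{aligned}\tag{17}
$$

with $y(0)=y_0$, $c(0)=0$, $p(1)=(Z_{\rm leaf}-\beta)Q$ and $q(1)=0$. Also

$$
g^M=q\otimes(f+y/\sqrt D)+p\otimes c/\sqrt D ,
$$

and the contributions of the hub to $g^U$ and $g^V$ carry a factor $D^{-1/2}$.

These equations extend continuously to $D^{-1/2}=0$. In fixed width, Eqn. (8) gives $|U|+|V|\le C(1+|\omega|)$, so dominated convergence applies to the neuron averages. Thus $z_D$ is a continuous function of $(e_0,e_1,e_2,f,y_0,D^{-1/2})$.

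It follows that $z_D$ converges in law to $z(y_0)$, where the continuous function $z$ is computed with orthonormal $e_0,e_1,e_2,f$ and $D^{-1/2}=0$. It suffices to prove that $z(e_1)\ne z(0)$.

**The first two steps.** At the orthonormal point, step 0 changes only $M$, to $e_0\otimes e_1$. In step 1 the states are

$$
X_1=e_2,\qquad X_2=0,\qquad G_1/N=-(1-s)e_1,\qquad G_2/N=-e_0 .
$$

The decoder is unchanged, $M$ becomes $e_0\otimes(e_1+e_2)$, and

$$
U=\omega^U+\tfrac{1-s}4\phi'(\langle\omega^U,e_2\rangle)\langle\omega^V,e_1\rangle\,e_2,\qquad
V=\omega^V+\tfrac{1-s}4\phi(\langle\omega^U,e_2\rangle)\,e_1 .
$$

Let $\chi(r)=\mathbb E\phi'(r\xi)$ for a standard Gaussian scalar $\xi$. For $v\perp e_2$, independence and Gaussian integration by parts give

$$
F(v)=0,\qquad F'(v)=\tfrac12(1-s)\chi(1)\chi(|v|)\,e_1\otimes e_2 .
$$

**The star.** For $y_0=re_1$ with $r\ge0$, and $D^{-1/2}=0$, the solution of Eqn. (17) is

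$$
y=re_1,\qquad c=rs\,e_0,\qquad p=-\beta e_0,\qquad q=-\beta q_r,
$$

where

$$
q_r(s)=(1-s)(e_1+e_2)+j_r(s)e_2,\qquad j_r(s)=\tfrac12\chi(1)\int_s^1(1-\sigma)^2\chi(r\sigma)\,d\sigma .
$$

Step 2 adds $\beta\,q_r\otimes f$ to $M$. All other updates are proportional to $\beta$ and do not depend on $r$.

**Evaluation.** At $\beta=0$, the states on the last edge are $X_1=f$ and $X_2=0$. The backward equation shows that the derivative of the output at node 1 with respect to $M(s)$ is $q_0(s)\otimes f$. Hence

$$
z(0)-z(e_1)=\beta\int_0^1\big(1-s+j_0(s)\big)\big(j_0(s)-j_1(s)\big)\,ds+o(\beta).
$$

For $\tanh$ we have $0<\chi(\sigma)<\chi(0)$ when $\sigma>0$, so the integral is positive. For a sufficiently small fixed $\beta$, the continuous function $z$ is nonconstant. Since $y_0$ has full support, the limit law is nondegenerate. ∎
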